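# Risk-Sensitive Coverage with Replanning on Undirected Graphs: The Price of Certainty Is Doubly Logarithmic

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider robots that must visit sites of an undirected graph with $V$ nodes. Nodes may be revisited, and every edge traversal destroys the robot independently with a known probability. Each site has a visit probability threshold, and each route must be survivable with probability $p_s$. We study the online problem, in which the operator observes failures and replans. We give an efficient policy that meets every visit threshold, including thresholds equal to one, using routes survivable with probability $p_s^{1+\epsilon}$. Its expected team size, expected losses, or any prescribed combination of the two is within a factor $O\big(\epsilon^{-1}\ln(e+\min\{\ln V,\ln(1/p_s)\})\big)$ of the best fully adaptive policy. This factor is constant for fixed $p_s>0$ and $\epsilon$. Without a survival constraint it is $O(\log\log V)$, where adaptive greedy methods guarantee $O(\log V)$. We also prove that, in the worst case and without a survival constraint, visiting every site with certainty costs $\Theta(\log\log V)$ times as much as visiting each with probability one half.**

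## I. Introduction

Consider a rescue team that searches a storm-hit region with expendable robots. If all routes are fixed in advance, the only protection against failure is redundancy: missing a site with probability at most $\delta$ can take $\log(1/\delta)$ times as many robots as a single attempt. An operator who sees which robots fail can instead send replacements where they are needed. How should this be done, and what does certainty then cost?

Jorgensen, Chen, Milam and Pavone [1] formalized the offline question as the Risk-Sensitive Coverage (RSC) problem. Their greedy algorithm has approximation ratio $\frac{\lambda}{p_s}(1+\log(\lambda\Delta/p_s))$, where $\lambda$ is the ratio of an orienteering oracle and $\Delta$ is instance dependent and unbounded. They left open both online replanning and the minimization of expected losses. We treat the two together.

The main difficulty is that robots must be shared between sites at different levels of risk. A site reached with probability $e^{-i}$ consumes about $e^i$ robots, and a good policy makes those robots serve safer sites on the way. Treating each level separately can lose a logarithmic factor. If robots are shared, however, every repair at one level disturbs the supply to all later levels.

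Our key observation is that repairs can be organized so that these disturbances have mean zero and decay geometrically from level to level. With $D$ levels, oversupplying by a factor $O(\log D)$ then makes shortages rare enough to fix one at a time.

*Related work:* Online replanning under this failure model has been considered for the Team Surviving Orienteers problem [2], which maximizes coverage with a fixed team. When all thresholds equal one, our problem is a stochastic set cover problem, for which adaptive greedy algorithms lose a logarithmic factor [3], [4]. Combined with the discounted-reward routing algorithm of [5], they give ratio $O(\log V)$ for expected team size when $p_s=0$. We know of no better earlier bound. Doubly logarithmic ratios are known for scheduling on unreliable machines [6], but there each machine attempts one job at a time and there is no routing.

The closest deterministic problems are distance-constrained and regret-bounded vehicle routing [7], [8]. Our reduction to an acyclic flow (Lemma 3) is the method of Friggstad and Swamy [8], which builds on [5], applied level by level. We also use the dependent rounding of Gandhi et al. [9].

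*Statement of contributions.* All results are for undirected graphs with revisits, known independent failure probabilities, and expected cost.

1. We approximate the optimal adaptive policy within $O(\epsilon^{-1}\ln(e+\min\{\ln V,\ln(1/p_s)\}))$ (Theorem 1). All visit thresholds are met. The survival threshold is relaxed to $p_s^{1+\epsilon}$, and is not relaxed if every site is reachable with $\epsilon$ slack.
2. We show that raising the visit threshold from $1/2$ to $1-\delta$ costs a worst-case factor $\Theta(\ln(e+\min\{1/\delta,\ln V,\ln(1/p_s)\}))$, when the survival threshold may drop to $p_s^2$ (Theorem 2).
3. For $p_s\ge 1/2$ and the same relaxation, restricting the operator to $r$ waves costs the $r$-fold iterated logarithm of $1/\delta$ in the worst case (Proposition 1).

*Organization.* Section II collects background, and Section III states the problem. Section IV gives the policy and its guarantee. Section V determines the price of certainty, and Section VI concludes.

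## II. Background

### A. Depth and regret

Let $\mathcal G$ be a connected undirected graph with $V$ nodes, start node $v_s$, terminal node $v_t$, and edge survival probabilities $\omega(e)\in(0,1]$. Give edge $e$ length $\ell(e)=-\ln\omega(e)$, and let $d$ be the shortest-path metric. The *depth* of $v$ is $h(v)=d(v_s,v)$.

To *deliver* a robot to $v$ means to launch robots along a shortest path until one arrives. This takes $e^{h(v)}$ launches in expectation.

A *hop* from $u$ to $v$ follows a shortest path, and its *regret* is
$$\operatorname{reg}(u,v)=h(u)+d(u,v)-h(v).$$
Regret is nonnegative and obeys the triangle inequality. Since $\mathcal G$ is undirected,
$$\operatorname{reg}(u,v)\ge 2\,(h(u)-h(v)).\tag{1}$$

A *path* is a sequence of hops from $v_s$ through distinct nodes. Its regret is the sum over its hops, which equals its length minus the depth of its last node. Skipping nodes never increases regret.

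### B. Tools

**Fact 1** ([10], [11]). Given two nodes of a metric, nonnegative node rewards and a length budget, a maximum-reward path between the two nodes can be approximated within a constant factor in polynomial time. A covering program $\min\{\sum_P c(P)x_P:\sum_{P\ni j}x_P\ge a_j,\ x\ge0\}$ with polynomially many rows can be solved within a constant factor, with polynomial support, given a constant-factor algorithm for maximizing $\sum_{j\in P}y_j/c(P)$ for any $y\ge0$.

**Fact 2** ([12]). If $z\ge0$ puts weight at least one on every cut separating a set of terminals, then the minimum spanning tree of the terminals in the metric $d$ has length at most $2\sum_e\ell(e)z_e$.

**Fact 3** ([13], see also [8]). Let some subsets of a finite metric space be called *good*, where the whole space is good and supersets of good sets are good. Suppose $z\ge0$ puts weight at least one on the boundary of every nonempty set that is not good. Given a test for goodness, one can find in polynomial time a spanning forest of length at most $2\sum d(u,v)z_{uv}$ whose components are all good.

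**Fact 4** ([9]). Values in $[0,1]$ on the edges of a bipartite graph can be rounded in polynomial time to random $X_e\in\{0,1\}$ so that:

- expectations are preserved;
- each degree is the floor or ceiling of its fractional value;
- for any set $A$ of edges at one vertex and $\sigma\in\{0,1\}$, we have $\mathbb P\{X_e=\sigma\ \forall e\in A\}\le\prod_{e\in A}\mathbb P\{X_e=\sigma\}$.

It follows that, for edges at one vertex,
$$\mathbb E\prod_e g_e(X_e)\le\prod_e\mathbb E\,g_e(X_e)\tag{2}$$
whenever the $g_e\ge0$ are all nondecreasing or all nonincreasing. To see this, write each $g_e$ as a nonnegative combination of $1$ and $X_e$, or of $1$ and $1-X_e$, and expand.

## III. Problem Statement

### A. The online RSC problem

A *policy* issues commands one at a time. Each command launches a robot at $v_s$ or moves a live robot across an edge $e$. The robot survives the move with probability $\omega(e)$, independently of everything else. The policy sees every outcome, may randomize, and may leave robots waiting. It must stop almost surely, with all survivors at $v_t$. Unlike [1], we allow nodes to be revisited.

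Give each robot its own source of randomness, and fix the policy's coins and all sources except that of robot $k$. This determines whether $k$ is launched. It also determines the *planned route* of $k$, the walk that it follows if it never fails.

Fix $p_s\in[0,1)$ and put $\Lambda=\ln(1/p_s)\in(0,\infty]$.

> **Online RSC problem.** Given thresholds $p(j)\in[0,1]$ and prices $c_1,c_2\ge0$, find a policy minimizing
> $$c_1\,\mathbb E[\text{robots launched}]+c_2\,\mathbb E[\text{robots destroyed}]$$
> such that each node $j$ is visited with probability at least $p(j)$, and every planned route has length at most $\Lambda$.

Write OPT for the infimum cost. Every offline solution of [1] is a feasible policy. A *site* is a node with $p(j)>0$. Define
$$\Lambda_0=\max_{\text{sites }j}\big(h(j)+d(j,v_t)\big),\qquad R=\min\{1,\Lambda\}.$$
The problem is feasible exactly when $\Lambda_0\le\Lambda$, which we assume.

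### B. Example

Let $\mathcal T_D$ be a complete binary tree of height $D$ whose edges have survival probability $1/2$. Join each leaf to a depot $v_s=v_t$ by an edge with survival probability one. Every node is a site.

Send one robot from each leaf to the root and back. These $2^D$ routes are feasible for $p_s\le4^{-D}$. They visit a node of height $i$ with probability at least $1-(1-2^{-i})^{2^i}>1/2$. The same robots thus serve all $D$ levels. Section V shows that visiting every node takes $\Omega(2^D\log D)$ robots, however the operator replans.

## IV. Algorithm

We split the sites into three groups, each served by its own robots:

- *low* sites have $p(j)\le1/2$;
- *near* sites have $p(j)>1/2$ and $h(j)\le1$;
- *far* sites have $p(j)>1/2$ and $h(j)>1$.

Near and far sites will be visited with certainty. Section IV-A gives a fractional lower bound, and Section IV-B handles low and near sites. Sections IV-C to IV-F handle far sites, which are the heart of the problem. Fix $\epsilon\in(0,1]$.

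### A. A fractional lower bound

For a path $P$ through sites, let $L(P)$ be its length after appending a hop to $v_t$. Let $c(P)=c_1+c_2(1-e^{-L(P)})$. Call $P$ *admissible* if its regret is at most one and $L(P)\le\Lambda$.

**Lemma 1 (Fractional cover).** One can compute weights $x_P\ge0$ on polynomially many admissible paths such that $\sum_Pc(P)x_P=O(\mathrm{OPT})$ and
$$\sum_{P\ni j}x_P\ge p(j)\,e^{h(j)}\quad\text{for every site }j.\tag{3}$$

*Proof:* Take a feasible policy and a planned route. Let $t(j)$ be the length traveled on this route when site $j$ is first reached. The quantity $t(j)-h(j)$ is nondecreasing along the route.

For each integer $i\ge0$, form a path through the sites with $t(j)-h(j)\in[i,i+1)$, in route order, and give it weight $e^{-i}$. Its first hop has regret zero, so its regret is at most one. By the triangle inequality it is admissible and costs no more than the planned route. These weights sum to less than two.

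The robot reaches such a site $j$ with probability $e^{-t(j)}\le e^{-i}e^{-h(j)}$. Sum the weights over robots and take expectations. By the union bound the result satisfies (3), and its cost is at most twice that of the policy.

It remains to supply the ratio oracle of Fact 1. Guess the last site $v$ of the best path, and guess a bound $B$ with $L(P)\le B\le 2L(P)$. Run orienteering from $v_s$ to $v$ with budget $\min\{h(v)+1,\ \min(\Lambda,B)-d(v,v_t)\}$. The resulting path is admissible, and by concavity it costs at most twice as much as the best path. ∎

### B. Low and near sites

**Lemma 2.** The thresholds of the low sites can be met at expected cost $O(\mathrm{OPT})$ using admissible paths. The near sites can be visited with certainty at expected cost $O(\mathrm{OPT}/\epsilon)$ using routes of length at most $\Lambda_0+\epsilon R$.

*Proof:* For low sites, send along each path $P$ an independent Poisson number of robots with mean $2e\,x_P$. Each reaches $j\in P$ with probability at least $e^{-h(j)-1}$. By (3), $j$ is visited with probability at least $1-e^{-2p(j)}\ge p(j)$.

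Suppose near sites exist, and let $\tau$ be the length of a minimum spanning tree on them and $v_s$. Let a feasible policy have expected launches $K^*$ and expected losses $L^*$. Put $d_0=\min\{1,d(v_s,v_t)\}$. Each planned route is fatal with probability between $d_0/2$ and $R$, so
$$K^*\ge\tfrac12,\qquad \tfrac14d_0\le L^*\le RK^*.$$
Let $z_e$ be the expected number of successful traversals of $e$. Then $L^*=\sum_e(e^{\ell(e)}-1)z_e\ge\sum_e\ell(e)z_e$. Fact 2 applies to $2z$ and gives $\tau\le4L^*$.

Take a path of length at most $2\tau$ through the near sites. Cut its sites into at most $1+4\tau/(\epsilon R)$ consecutive *pieces*, each of length at most $\epsilon R/2$. The route of a piece goes from $v_s$ through the piece to $v_t$. Its length is at most $\Lambda_0+\epsilon R$, and also at most $3\tau+d(v_s,v_t)$.

A robot on this route visits the whole piece with probability at least $e^{-3/2}$. It is destroyed with probability at most $\min\{2R,\,3\tau+d_0\}$. Repeat each route until its piece has been visited. The expected launches are $O(1+\tau/(\epsilon R))=O(K^*/\epsilon)$. The expected losses are $O(d_0+\tau/\epsilon)=O(L^*/\epsilon)$. ∎

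### C. From far sites to an acyclic flow

*Layer* $i$ consists of the far sites with $i-1<h(j)\le i$. For such a site put $b(j)=e^i$.

Keep the paths of Lemma 1 that contain a far site, and multiply their weights by $2e$. Every far site $j$ is now covered with weight at least $b(j)$. Each kept path costs at least $(c_1+c_2)/2$, so the total weight $k$ satisfies
$$(c_1+c_2)\,k=O(\mathrm{OPT}).\tag{4}$$
Losses never exceed launches, so it suffices to bound launches in terms of $k$.

Let $h_{\max}$ be the largest depth of a far site. Serve each far site of depth at most $h_{\max}-\ln V$ by its own delivery, after which the robot goes to $v_t$. This takes at most $e^{h_{\max}}\le k$ expected launches in total. The remaining far sites occupy
$$D\le\min\{\ln V,\Lambda\}+2\tag{5}$$
layers.

We treat even and odd layers separately. Let $S$ be the remaining far sites of one parity, and skip all other sites on the paths. By (1), a path of regret at most one never returns from a layer of $S$ to a shallower one. Fix a total order $\prec$ on $S$ that refines depth.

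**Lemma 3 (Acyclic flow, after [8]).** One can compute a set $W\subseteq S$ of *witnesses*, a closed tour $T_w$ through each $w\in W$, and a flow $f$ of value $F\le2k$ from $v_s$ through $W$ to a dummy sink $\bot$, such that:

- (a) the stops of $T_w$ lie in the layer of $w$, and the tours together contain $S$;
- (b) arcs between witnesses go forward in $\prec$, and exactly $b(w)$ units pass through $w$;
- (c) $\sum f_{uv}\operatorname{reg}(u,v)\le F$, where arcs into $\bot$ have regret zero;
- (d) $\sum_wb(w)\,\mathrm{length}(T_w)\le16k$.

*Proof:* Call a hop of a path *clean* if every site before it precedes, in $\prec$, every site after it. Otherwise call it *tangled*. The first hop is clean, as are hops between layers.

The tangled hops of a path have total length at most two. To see this, consider a positive depth $y$ that is not the depth of any site. If no hop descends through $y$, then at most one hop ascends through it, and that hop is clean. Otherwise at most twice as many hops ascend through $y$ as descend. Integrating over $y$, the total ascent of tangled hops is at most twice the total descent, which by (1) is at most the path's regret. The length of a hop is its change in depth plus its regret, and the claim follows.

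Deleting the clean hops splits a path into *blocks*. In layer $i$, call a set $C$ *good* if it contains a site $w$ such that paths of total weight at least $e^i/2$ contain $w$ in a block that lies inside $C$. The whole layer is good, and so are supersets of good sets.

Let $z_{uv}$ be the total weight of paths with a tangled hop between $u$ and $v$. If a nonempty set $C$ is not good, then for any site in $C$, paths of weight at least $e^i/2$ contain that site in a block leaving $C$. Hence $2z/e^i$ satisfies the hypothesis of Fact 3.

Take the resulting forest in each layer. From each component choose a site $w$ certifying that it is good, and double the component's tree to obtain $T_w$. Then $\sum_wb(w)\,\mathrm{length}(T_w)\le8\sum d(u,v)z_{uv}\le16k$.

On each path, keep only those witnesses whose block lies inside their own component. At most one is kept per block, so the path becomes increasing in $\prec$. Double all weights, so that each $w$ is covered with weight at least $b(w)$. Skip $w$ on any excess weight and discard empty paths. The sum of the weighted paths is $f$. Each path still has regret at most one, which gives (c). ∎

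### D. Chains and tokens

For $w\in W$, let $\mathrm{in}(w)$ be the flow entering $w$ from outside its layer. Let $\mathrm{out}(w)$ be the flow from $w$ that leaves its layer, including flow to $\bot$.

For layer $i$, form a bipartite graph with a left and a right copy of each witness, a left vertex *source*, and a right vertex *sink*. Assign the following edge values:

- $f_{uv}/e^i$ between left $u$ and right $v$;
- $\mathrm{in}(w)/e^i$ between the source and right $w$;
- $\mathrm{out}(w)/e^i$ between left $w$ and the sink.

Every copy of a witness has fractional degree one. Apply Fact 4, independently in each layer. Since $f$ is acyclic, the chosen edges partition the layer's witnesses into $\prec$-increasing *chains*.

Let $X_w$ indicate that $w$ is the first node, or *head*, of a chain. Let $Y_w$ indicate that it is the last node, or *tail*. Then
$$\mathbb EX_w=\mathrm{in}(w)/b(w),\qquad \mathbb EY_w=\mathrm{out}(w)/b(w).$$
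Within a layer, (2) holds for the $X_w$, and separately for the $Y_w$.

We first describe the policy using idealized robots called *tokens*. Section IV-F implements them with real robots. A token at $u$ has *value* $e^{h(u)}$. When it steps along an arc $(u,v)$, it survives with probability $e^{h(u)-h(v)}$, so steps preserve expected value. A token stepping to $\bot$ is dismissed. Define
$$\pi_w=e^{h(w)}/b(w)\in(1/e,1],\qquad \eta=\frac1{4e},\qquad T=\frac{\ln(5D)}{\eta},\qquad M=\lceil TF\rceil.$$

> **procedure** `Relay`
> 1. Draw the chains and mark them all *open*.
> 2. Repeat $M$ times: create a token at $v_s$ and `Run` it.
> 3. Take the chains in $\prec$-order of their heads. While the current chain is open, create a token at its head (a *top-up*) and `Run` it.
>
> **procedure** `Run`. Repeat until the token dies or is dismissed, with $u$ its current node.
> - If $u$ is the head of an open chain, make an *attempt*: step along the chain to its tail $z$. On arrival, close the chain with probability $\pi_z$. In either case take an *exit step* to a node $v$ outside the layer, chosen with probability $f_{zv}/\mathrm{out}(z)$.
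> - Otherwise take a *free step* to a node $v$ chosen with probability proportional to $f_{uv}$.

In addition, the first token present at a witness $w$ goes around $T_w$, surviving with certainty. Every chain is eventually traversed, so all of $S$ is visited.

Draw the results of each chain's attempts in advance, as independent sequences. An attempt on a chain with head $w$ and tail $z$ closes it with probability $e^{h(w)-h(z)}\pi_z=\pi_w$. Therefore:

- the total number $G_w$ of attempts is geometric on $\{1,2,\dots\}$ with parameter $\pi_w$;
- the total number $H_z$ of exit steps is geometric with parameter $\pi_z$.

This is the purpose of the closing coin. The law of what a chain consumes depends only on its head, and the law of what it releases depends only on its tail.

### E. Top-ups are rare

**Lemma 4 (Top-ups).** For every witness $a$, the expected total value of the top-ups at $a$ is at most $\mathrm{in}(a)/D$.

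*Proof:* Let $a$ lie in layer $i$. When $X_a=1$, let $N$ be the number of tokens that reach $a$ before its chain's turn in line 3. Tokens only move forward, so given the chains, $N$ is independent of $G_a$. There are $(G_a-N)_+$ top-ups, with conditional mean $(1-\pi_a)^N/\pi_a$. Since $\pi_a\ge\eta$, their expected value is at most
$$b(a)\,\mathbb E\big[X_a(1-\eta)^N\big].\tag{6}$$

*Step 1: hitting probabilities.* Consider the random walk that takes only free steps and never dies. Let $r(u)$ be its probability of hitting $a$ from $u$. Let $r'(z)$ be the same probability when the first step is an exit step from $z$, with $r'(z)=0$ if $\mathrm{out}(z)=0$.

From $v_s$, this walk uses arc $(u,v)$ with probability $f_{uv}/F$. Hence $F\,r(v_s)=b(a)$. For a layer $n<i$ with witness set $W_n$,
$$\sum_{w\in W_n}\mathrm{in}(w)\,r(w)=\sum_{z\in W_n}\mathrm{out}(z)\,r'(z)\le b(a),\tag{7}$$
because both sums equal $F$ times the probability that the walk meets both $W_n$ and $a$. For $n=i$ the first sum equals $b(a)$, and $r'$ vanishes on $W_i$.

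The corresponding probabilities for a token, which may die, are
$$\psi(u)=e^{h(u)-h(a)}r(u),\qquad\psi'(z)=e^{h(z)-h(a)}r'(z).$$

*Step 2: a supermartingale.* Condition on the chains, with $X_a=1$, and on all attempt results. Freeze tokens when they reach $a$, and discard those that pass it. This does not change $N$.

Give a token at $u$ the weight $1-\eta\psi(u)$. Give a token about to exit from $z$ the weight $1-\eta\psi'(z)$. Regard all $M$ initial tokens as present at $v_s$ from the start, and let $Z$ be the product of the weights of all tokens present.

Free steps and exit steps preserve the expectation of $Z$. Creating a top-up can only decrease $Z$. An attempt deletes a token at a head and possibly inserts one at the tail. So $Z$ becomes a supermartingale if we multiply it by $1-\eta\psi(w)$ for each attempt from $w$, and divide it by $1-\eta\psi'(z)$ for each insertion at $z$.

At the turn of $a$, all earlier chains are closed and $Z=(1-\eta)^N$. Under the conditioning, the number of steps until then is bounded. Initially $Z\le e^{-\eta M\psi(v_s)}\le e^{-\eta T}$, because $F\psi(v_s)=1/\pi_a\ge1$. Therefore
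$$\mathbb E\big[(1-\eta)^N\mid\text{chains, results}\big]\le e^{-\eta T}\,I_i\prod_{n<i}I_nO_n,\tag{8}$$
where
$$I_n=\prod_{\substack{w\in W_n,\ w\prec a\\ X_w=1}}(1-\eta\psi(w))^{-G_w},\qquad O_n=\prod_{\substack{z\in W_n\\ Y_z=1}}(1-\eta\psi'(z))^{H_z}.$$

*Step 3: consumption and release cancel.* If $G$ is geometric with parameter $\pi$ and $0\le x<\pi$, then
$$\mathbb E(1-x)^{-G}=\frac1{1-x/\pi},\qquad \mathbb E(1+x)^{-G}=\frac1{1+x/\pi}.$$
Put $\theta_n=2\eta\,e^{n-h(a)}\le\frac12e^{n-i}$. For $w\in W_n$ we have $2\eta\psi(w)/\pi_w=\theta_nr(w)$, and likewise for $\psi'$ and $r'$. Using $1-2x\le(1-x)^2\le(1+2x)^{-1}$ for $x\in[0,1]$,
$$\mathbb E(1-\eta\psi(w))^{-2G_w}\le\frac1{1-\theta_nr(w)}\le1+(1+2\theta_n)\,\theta_nr(w),$$
$$\mathbb E(1-\eta\psi'(z))^{2H_z}\le\frac1{1+\theta_nr'(z)}\le1-(1-\theta_n)\,\theta_nr'(z).$$

Let $\mu_n=\theta_n\sum_{w\in W_n}r(w)\,\mathbb EX_w$. By Step 1, $\mu_n\le2\eta/\pi_a\le1/2$. For $n<i$, (7) shows that also $\mu_n=\theta_n\sum_{z\in W_n}r'(z)\,\mathbb EY_z$.

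Results on different chains are independent. Averaging first over results, and then over chains using (2), gives for $n<i$
$$\mathbb EI_n^2\le e^{(1+2\theta_n)\mu_n},\qquad \mathbb EO_n^2\le e^{-(1-\theta_n)\mu_n}.$$
By the Cauchy–Schwarz inequality, $\mathbb E[I_nO_n]\le e^{3\theta_n\mu_n/2}\le e^{\theta_n}$.

In layer $i$ we use $I_i\ge1$ and include the factor $X_a$ in (2). This gives
$$\mathbb E[X_aI_i]\le\mathbb E[X_aI_i^2]\le e\,\mathbb EX_a.$$

The factors in (8) from different layers are independent, and $\sum_{n<i}\theta_n\le1/2$. Hence
$$\mathbb E\big[X_a(1-\eta)^N\big]\le e^{3/2}e^{-\eta T}\,\mathbb EX_a\le\frac{\mathrm{in}(a)}{D\,b(a)}.$$
Substituting in (6) proves the lemma. ∎

Define the *traffic* on an arc as the expected total value of the tokens that begin a step along it.

**Lemma 5 (Traffic).** The traffic on every arc $(u,v)$ is at most $(T+2)f_{uv}$.

*Proof:* Let $\kappa=M/F\le T+1$. We first account for attempts.

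- The expected value entering attempts at $w$ is $\mathbb EX_w\cdot e^{h(w)}/\pi_w=\mathrm{in}(w)$.
- The expected value taking exit steps from $z$ is likewise $\mathrm{out}(z)$. So exit steps contribute exactly $f_{zv}$ to each arc leaving a layer.
- An arc $(u,v)$ inside a layer lies on a chain with probability $f_{uv}/b(u)$. By Wald's identity, attempts then send expected value $b(u)$ along it. So attempts contribute exactly $f_{uv}$.

Number the layers of $S$ consecutively from one. We claim that the expected value taking free steps from a witness $w$ in the $n$th layer is at most $(\kappa-1+n/D)\,b(w)$. We argue by induction along $\prec$.

Arcs from outside the layer bring value at most $(\kappa+(n-1)/D)\,\mathrm{in}(w)$. Top-ups add at most $\mathrm{in}(w)/D$ by Lemma 4, and attempts remove $\mathrm{in}(w)$. Free steps inside the layer bring at most $(\kappa-1+n/D)(b(w)-\mathrm{in}(w))$. These terms sum to the claimed bound.

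Since $n\le D$, free steps contribute at most $\kappa f_{uv}$ to any arc. ∎

### F. From tokens to robots

**Lemma 6 (Implementation).** `Relay` can be carried out with $O(kT/\epsilon)$ expected launches, using routes of length at most $\Lambda_0+\epsilon$.

*Proof:* Each token is carried by one live robot. A token is created by a delivery, and the carrier of a dismissed token goes to $v_t$. Let $g$ be the regret accumulated by the current carrier. We maintain $g\le\epsilon$. A carrier leaving site $j$ for $v_t$ has then traveled at most $h(j)+\epsilon$, which gives the bound on route length.

Suppose the token must move from $u$ to $v$ and survive with probability $q$. On arcs $q=e^{h(u)-h(v)}$, and on tours $q=1$. In both cases $q\ge\sigma:=e^{-d(u,v)}$. Write $\rho=\operatorname{reg}(u,v)$.

- If $g+\rho\le\epsilon$, move the carrier. If it is destroyed, deliver a new carrier to $v$ with probability $(q-\sigma)/(1-\sigma)$.
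- If $g+\rho>\epsilon$, send the carrier to $v_t$, and deliver a new carrier to $v$ with probability $q$.

In both cases the token survives with probability exactly $q$.

Give a token at $u$ the potential $e^{h(u)}g/\epsilon$. This is nonnegative, and it is zero after a delivery. The *amortized cost* of a move is its expected launches plus the expected change in potential. Since $\sigma e^{h(v)}=e^{h(u)-\rho}$, the amortized cost in the first case is
$$qe^{h(v)}-e^{h(u)-\rho}+\frac{e^{h(u)-\rho}(g+\rho)-e^{h(u)}g}{\epsilon}.$$
In the second case it is $qe^{h(v)}-e^{h(u)}g/\epsilon$, with $g>\epsilon-\rho$. Both are at most
$$\big(qe^{h(v)}-e^{h(u)}\big)+\frac2\epsilon\,e^{h(u)}\rho.$$

The term in parentheses vanishes on arcs, and it telescopes to zero around a tour. The regrets around $T_w$ sum to its length, and $e^{h(u)}\le b(w)$ at each of its stops.

Creating the initial tokens takes $M$ launches. By Lemma 4, creating the top-ups takes at most $F$ expected launches, since at most $F$ units of flow enter each layer. By Lemmas 3 and 5, the expected total is at most
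$$M+F+\frac2\epsilon\big((T+2)F+16k\big)=O(kT/\epsilon).\qquad∎$$

### G. Approximation guarantee and complexity

**Theorem 1 (Online RSC).** Consider a feasible online RSC instance on an undirected graph with revisits. Let $\epsilon\in(0,1]$ and
$$\gamma=\ln\big(e+\min\{\ln V,\ \ln(1/p_s)\}\big).$$
The policy above has the following properties.

1. It meets every visit threshold. Sites with $p(j)>1/2$ are visited with probability one.
2. Its expected cost is $O(\gamma/\epsilon)\cdot\mathrm{OPT}$, with an absolute implied constant.
3. Every planned route has length at most $\max\{\Lambda,\Lambda_0+\epsilon R\}$. In particular, it is survivable with probability at least $p_s^{1+\epsilon}$. If $\Lambda_0+\epsilon R\le\Lambda$, which includes the case $p_s=0$, no constraint is relaxed.

*Proof:* Lemma 2 handles low and near sites. If far sites exist then $R=1$, and by (5), $T=O(\gamma)$. The individual deliveries, together with Lemma 6 for each parity, visit all far sites with $O(k\gamma/\epsilon)$ expected launches. By (4), this costs $O(\gamma/\epsilon)\cdot\mathrm{OPT}$. ∎

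Counting real arithmetic, logarithms and exponentials at unit cost, the preprocessing takes polynomial time. Execution takes polynomial time per launch. The policy needs only one robot in the field at a time, although OPT may coordinate many.

The slack $\epsilon$ has a deterministic cause. Take $p_s=1/2$, $v_s=v_t$, $(c_1,c_2)=(1,0)$ and all thresholds equal to one. Every run of a feasible policy yields a cover by tours of length at most $\ln2$. Conversely, repeating each tour of such a cover until it succeeds at most doubles the count. A constant ratio without slack would therefore give a randomized constant-factor algorithm for distance-constrained vehicle routing. The best ratios we know of for that problem are nearly logarithmic [7], [8].

### H. Variant: periodic replanning

A policy with *$r$ waves* launches $r$ batches of robots, and fixes all routes of a batch before any of them moves. For $0<\delta\le1/2$, let $\lambda_1=\max\{1,\ln(1/\delta)\}$ and $\lambda_{r+1}=\max\{1,\ln\lambda_r\}$. The rapidly growing schedule below is a standard device in learning with few rounds [14].

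**Proposition 1 (Few waves).** If $p_s\ge1/2$ and all thresholds are at most $1-\delta$, then $r$ waves suffice to meet them at expected cost $O(\lambda_r/\epsilon)\cdot\mathrm{OPT}$, with the route lengths of Theorem 1. On some such instance, every $r$-wave policy costs $\Omega(\lambda_r)\cdot\mathrm{OPT}$.

*Proof:* There are no far sites, and the low sites are served in the first wave. Put $m_1=2\lambda_r$ and $m_{i+1}=2e^{m_i/2}$, so that $m_r\ge\lambda_1$. Reduce the first $m_i$ that reaches $\lambda_1$ to $\lambda_1$, and stop there.

In wave $i$, send $\lceil e^{3/2}m_i\rceil$ robots along each unfinished piece of Lemma 2. A piece remains unfinished after wave $i$ with probability at most $e^{-m_i}$, so the thresholds are met. The expected number of robots per piece is $O(m_1+\sum_ie^{-m_i/2})=O(\lambda_r)$, and the accounting of Lemma 2 applies.

For the lower bound, take one edge from $v_s$ to $v_t$ with survival probability $1/2$. Let $p_s=1/2$, $p(v_t)=1-\delta$ and $(c_1,c_2)=(1,0)$. Then $1\le\mathrm{OPT}\le2$.

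Let an $r$-wave policy have cost $C$. Given its coins, let $M_i$ be the number of launches through wave $i$ when all robots fail, with $M_0=0$. By Markov's inequality, some setting of the coins has both
$$\sum_i(M_i-M_{i-1})2^{-M_{i-1}}\le2C\qquad\text{and}\qquad2^{-M_r}\le2\delta.$$
With $a=2C+2$, the first inequality gives $M_1+a\le4C+2$ and $M_i+a\le\exp(M_{i-1}+a)$. The second gives $\lambda_1\le M_r+a$. Hence $\lambda_r\le4C+2\le6C$. ∎

## V. The Price of Certainty

For a fixed graph, set of sites and prices, write $\mathrm{OPT}(p,p_s)$ for the optimum when every site has threshold $p$.

**Theorem 2 (Price of certainty).** Let $0\le\delta\le1/2$, $0\le p_s<1$, and
$$\Gamma=\ln\big(e+\min\{1/\delta,\ \ln V,\ \ln(1/p_s)\}\big).$$

1. On every undirected instance with at most $V$ nodes that is feasible for $p_s$,
$$\mathrm{OPT}(1-\delta,\ p_s^2)\le O(\Gamma)\cdot\mathrm{OPT}(1/2,\ p_s).$$
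2. If $\Gamma$ exceeds an absolute constant, then some such instance has
$$\mathrm{OPT}(1-\delta,\ 0)\ge\Omega(\Gamma)\cdot\mathrm{OPT}(1/2,\ p_s).$$

*Proof:* For the upper bound, repeating a policy $\lceil\log_2(1/\delta)\rceil$ times gives the dependence on $\delta$. Repeating it twice raises the thresholds to $3/4$. Theorem 1 with $\epsilon=1$ then visits every site with certainty at a further factor $O(\gamma)$.

For the lower bound, use the graph $\mathcal T_D$ of Section III-B with
$$D=\big\lfloor\min\{1/\delta,\ \log_2V-1,\ \log_4(1/p_s)\}\big\rfloor.$$
Then $\ln D=\Theta(\Gamma)$ and $\mathrm{OPT}(1/2,p_s)\le(c_1+c_2)2^D$. Take any policy that misses each node with probability at most $\delta$, and let $L<\infty$ be its expected losses. It costs at least $(c_1+c_2)L$, so it suffices to show that $L=\Omega(2^D\log D)$.

*Step 1: accounting.* A *climb* is an attempted move from a child to its parent. A *descent* is an attempted move from a parent to a child. Let $X$ count the climbs from leaves. Each is fatal with probability $1/2$, so $\mathbb EX\le2L$. Let $Y$ be the sum over all descents of $2^i$, where $i$ is the height at which the descent begins.

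Give a robot at height $i\ge1$ the value $2^i$, and give all other robots value zero. A climb from a leaf adds expected value one, and other climbs preserve expected value. A descent from height $i$ loses at least $\frac34\,2^i$ in expectation. Total value is nonnegative, so
$$\mathbb EY\le\tfrac43\,\mathbb EX.\tag{9}$$

*Step 2: unlucky nodes.* For each tree edge, draw in advance the sequence of outcomes of successive climbs on it. Let $m$ be the largest integer with $m4^m\le D-1$, so that $m=\Theta(\log D)$.

Call a node of height at least two *unlucky* if the first $m$ outcomes on both of its child edges are failures. Nodes are unlucky independently, each with probability $4^{-m}$. Let $A_j$ be the set of unlucky nodes with exactly $j-1$ unlucky proper ancestors. These sets are disjoint antichains.

Give a node of height $i$ the weight $2^i$, which is its number of leaves. The number of unlucky ancestors of a leaf is binomial with mean at least $m$. It is therefore at least $m$ with probability at least $1/2$. Hence
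$$\mathbb E\big[\text{weight of }A_1\cup\dots\cup A_m\big]\ge\frac m2\,2^D.\tag{10}$$

*Step 3: climbs into one antichain.* Let $U_j$ be the total value of the robots that begin a climb into $A_j$, counted once per climb. We claim that
$$\mathbb EU_j\le\mathbb EX+\mathbb EY.\tag{11}$$

Working down from the root, reveal the sequences on the child edges of every node with fewer than $j$ unlucky proper ancestors. This determines $A_j$. It reveals nothing about climbs into nodes strictly below $A_j$, so those remain fair.

Consider the total value of the robots strictly below $A_j$. In expectation it gains at most one from each climb from a leaf. It gains at most $2^i$ from each descent out of a node of $A_j$ at height $i$. Each climb into $A_j$ removes the climbing robot's value, and no other move increases the expectation. The total is nonnegative, which proves (11).

*Step 4: conclusion.* Suppose a node of $A_j$ at height $i$ is visited. Then either some descent leads into it, which contributes $2^{i+1}$ to $Y$, or more than $m$ climbs lead into it, which contribute at least $m2^{i-1}$ to $U_j$. By (9) and (11), the visited nodes of $A_1\cup\dots\cup A_m$ have expected weight at most
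$$\frac12\,\mathbb EY+\frac2m\sum_{j=1}^m\mathbb EU_j\le\frac{16}3\,\mathbb EX\le12L.$$

The unvisited nodes of height at least two have expected weight at most $\delta D2^D\le2^D$. Comparing with (10) gives $12L\ge(m/2-1)\,2^D$, as required. ∎

With $\delta=0$ and $p_s=0$, the worst-case price of certainty is therefore $\Theta(\log\log V)$.

## VI. Conclusion

For independent failures on undirected graphs with revisits, we gave a replanning policy whose expected team size or losses are within a doubly logarithmic factor of the adaptive optimum, given a small fixed slack in the survival constraint. The factor does not depend on the visit thresholds, and it is constant for fixed $p_s>0$. The same doubly logarithmic factor is the worst-case price of certainty.

Theorem 2 shows that no analysis against the fractional bound of Lemma 1 can improve on $\gamma$. It is not a hardness result, and whether a stronger lower bound yields a constant ratio for all $p_s$ remains open. Other open directions are hard caps on team size, directed graphs, and robots that can survive several hits.
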